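\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem*{carleman}{Carleman's criterion}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A short proof of the consistency of context tree selection
for functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duarte, Fraiman, Galves, Ost and Vargas estimate the context tree of a chain
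of stimuli from functional responses, by projecting the responses on a
Brownian direction and pruning with Kolmogorov--Smirnov tests. We give a
short, self-contained proof of their consistency theorem. It applies to
identifiable models with a known bound on the height, response laws
satisfying the Carleman condition, and contexts that all occur infinitely
often. A maximal inequality for the simple random walk replaces the
Kolmogorov--Smirnov limit theorem, and an argument in one real variable
replaces the sharp Cram\'er--Wold theorem. Continuity of the response laws is
no longer needed. Recurrence of the contexts is the form in which
irreducibility enters the original proof. An example shows that accessibility
of single symbols, which is how the original preprint words irreducibility,
would not be enough.
\end{abstract}

\section{Introduction}

Suppose that a person hears a random sequence of beats and silences, and that
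a piece of electroencephalographic (EEG) signal is recorded during each of
them. The law of the next sound depends on a final portion of the past, whose
length varies with the past itself. Since \citet{Rissanen} such a portion has
been called a \emph{context}, and the set of contexts a \emph{context tree};
see also \citet{BW}. If the law of each piece of signal is governed by the
current context, can the tree be read off from the signal?

\citet{DFGOV} proposed a way to do this.\footnote{Numbered statements and
definitions of that paper are quoted from the preprint version dated December
18, 2017. The journal version is \citet{DFGOV19}.} They project the recorded
curves on a Brownian path, compare the resulting real samples by
Kolmogorov--Smirnov tests, and prune a large tree accordingly. Their main
result, Theorem 4.1, says that a suitable threshold makes the probability of
selecting a wrong tree as small as desired for all large samples. The
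procedure was later applied to EEG data by \citet{Hernandez}.

The original proof delegates its analytic part to Theorem 3.1 of
\citet{CFR06}, which supplies two substantial facts. One is the convergence
in law of the two-sample statistic to the maximum modulus of a Brownian
bridge. The other is the consistency of the projected test. The latter rests
on the Glivenko--Cantelli theorem and on the sharp Cram\'er--Wold theorem of
\citet{CFR07}, which is established in $\R^d$ and then extended to Hilbert
spaces. Later work on related procedures, by \citet{GNSV} and \citet{NS}, uses
Dvoretzky--Kiefer--Wolfowitz inequalities in place of the limit law, and still
takes the sharp Cram\'er--Wold theorem as an input.

The purpose of this note is to prove the consistency theorem without quoting
any of these results. A single first-moment bound controls the errors of all
the tests, under the null hypothesis and under the alternative. That a
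Brownian direction separates two laws is reduced to the fact that a nonzero
polynomial in one variable has finitely many roots. Beyond elementary
probability, we take for granted Doob's $L^2$ inequality and the uniqueness
theorem for characteristic functions. We also use Carleman's classical
criterion on the real line, and we include a proof of it.

The argument needs no continuity assumption and gives a threshold that does
not depend on the unknown laws. It does not identify the asymptotic level of
the individual tests, which is not part of the theorem. One hypothesis calls
for care. Like the original proof, ours uses irreducibility in the sense that
every context occurs infinitely often. The definition printed in the preprint
asks only that every symbol be accessible, and we show that the theorem is
false under that reading.

Several ingredients are borrowed. Proposition \ref{prop:sep} below is the
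Brownian case of the theorem of \citet{CFR07}, and viewing differences of
projected moments as polynomials in the direction is an idea taken from their
proof; see also \citet{CH}. The shortcut here is to fix one good direction
first and to look only at lines parallel to it. Conditioning a Gaussian
measure on such lines is a standard device \citep{Bogachev}, and general
results on null zero sets of analytic functions appear in \citet{AKSS} and
\citet{BHOT}. Proposition \ref{prop:fluct} is classical symmetrization
\citep{Pollard}. The triangle inequality behind \eqref{eq:compare} is used in
the same way by \citet{GNSV}. The proof of Carleman's criterion follows the
method of \citet{Bang}; see \citet{NSV}.

Section \ref{sec:informal} explains the argument in words. Section
\ref{sec:model} sets up the model, and Section \ref{sec:selection} describes
the procedure and states the theorem. Section \ref{sec:case} examines the
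recurrence assumption on examples. The proofs are in the Appendix.

\section{Informal presentation of the proof}
\label{sec:informal}

Each test compares the responses recorded at the end of two strings $as$ and
$bs$, which differ only in their oldest symbol. Its statistic can be written as
\[
\text{statistic}=\text{signal}+\text{noise}.
\]
The signal is the distance between the two true projected laws, multiplied by
the square root of an effective sample size.

The noise is comparable to the maximum of a simple random walk of $N$ steps,
divided by $\sqrt N$. Its mean is therefore bounded, whatever the laws and the
sample sizes. In particular, strings that are rarely observed need no special
treatment.

If $s$ already ends with a context, the signal is zero. If $as$ and $bs$ are
contexts, the signal tends to infinity, provided that the projection keeps
their laws apart. Why does it? Some moment of the two laws differs in some
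smooth direction $g$. Along any line parallel to $g$, the difference of these
moments is a polynomial, and its leading coefficient is the difference in the
direction $g$. Each such line thus contains finitely many bad directions. The
position of a Brownian path on its line is a Gaussian variable, which almost
surely avoids them.

Once the threshold exceeds the noise and the growing signals exceed twice the
threshold, every decision is correct, and the pruning ends at the true tree.

\section{Processes driven by context tree models}
\label{sec:model}

Fix a finite alphabet $A$. Strings are finite and nonempty, and their most
recent symbol is on the right. We write $\ell(u)$ for the length of $u$ and
$X_m^n$ for $X_m\cdots X_n$. The notation $u\preceq v$ means that $u$ is a
suffix of $v$, and $u\prec v$ that it is a proper suffix. Two strings are
\emph{comparable} if one is a suffix of the other.

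\begin{definition}\label{def:tree}
A \emph{context tree} is a finite set $\tau$ of strings such that
\begin{enumerate}
\item no element of $\tau$ is a proper suffix of another;
\item property 1 is lost whenever an element is replaced by one of its proper
suffixes.
\end{enumerate}
Its elements are called \emph{contexts}, and their maximal length
$\ell(\tau)$ is its \emph{height}. If $u$ has a suffix in $\tau$, that suffix
is unique and is denoted by $c_\tau(u)$.
\end{definition}

\begin{definition}\label{def:chain}
A chain $(X_n)_{n\ge0}$ with values in $A$ is a \emph{context tree model} with
tree $\tau$ and transition probabilities $(p(\cdot\mid w))_{w\in\tau}$ if the
contexts partition its possible pasts, in the sense that every string it can
produce is comparable with a context, and if
\[
\PP(X_n=a\mid X_0^{n-1})=p\big(a\mid c_\tau(X_0^{n-1})\big),
\qquad a\in A,\quad n\ge\ell(\tau).
\]
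It is \emph{recurrent} if, almost surely, every context occurs infinitely
often.
\end{definition}

\citet{DFGOV} also ask that no shorter suffix predict the next symbol as well
as the context does. We shall not need this.

\begin{remark}\label{rem:irr}
The blocks of $\ell(\tau)$ consecutive symbols form a finite Markov chain.
Recurrence holds if this chain is irreducible in the usual sense, on a set of
blocks in which every context appears as a suffix. In particular it holds if
all transition probabilities are positive. Irreducibility enters the original
proof only through the divergence of the numbers of occurrences, which is
invoked at the start of the proofs of Propositions 2 and 3 of \citet{DFGOV}.
Their Definition 4 is discussed in Section \ref{sec:counter}.
\end{remark}

Let $F=L^2([0,T])$, with inner product $\langle\cdot,\cdot\rangle$, norm
$\|\cdot\|$ and its Borel $\sigma$-algebra. For a probability measure $Q$ on
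$F$ and $h\in F$, let $Q_h$ be the image of $Q$ under
$y\mapsto\langle y,h\rangle$.

\begin{definition}\label{def:driven}
Let $(X_n)$ be a context tree model with tree $\tau$, and let
$(Q^w)_{w\in\tau}$ be probability measures on $F$. The process $(X_n,Y_n)$ is
\emph{driven} by this model, with \emph{response laws} $Q^w$, if for each
$n\ge\ell(\tau)$, conditionally on $X_1^n$, the variables $Y_m$ with
$\ell(\tau)\le m\le n$ are independent with laws $Q^{c_\tau(X_1^m)}$. It is
\emph{identifiable} if $Q^{as}\ne Q^{bs}$ for any two distinct contexts of the
form $as$ and $bs$, where $a,b\in A$ and $s$ is a string.
\end{definition}

\section{Statistical selection and its consistency}
\label{sec:selection}

Fix an integer $L\ge1$ and a sample $(X_0,Y_0),\dots,(X_n,Y_n)$ with $n>L$.
For a string $u$ put
\[
I_n(u)=\{m:\ \ell(u)-1\le m\le n,\ X_{m-\ell(u)+1}^m=u\},
\qquad N_n(u)=|I_n(u)|,
\]
and call $u$ \emph{observed} if $N_n(u)\ge1$.

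\begin{definition}
A context tree is \emph{admissible} if its elements are observed strings of
length at most $L$ and every observed string is comparable with one of them.
We denote by $\T_n$ the largest admissible tree: every element of $\T_n$ has
a suffix in every admissible tree.
\end{definition}

\begin{definition}
The \emph{branch} of a set of strings $\T$ at a string $s$ is
$B_\T(s)=\{v\in\T:s\prec v\}$. It is \emph{terminal} if it is nonempty and all
its elements have length $\ell(s)+1$.
\end{definition}

Let $W$ be a standard Brownian motion on $[0,T]$, independent of the process.
For observed strings $u$ and $v$ define
\begin{gather*}
\hat G_{n,u}(t)=\frac1{N_n(u)}\sum_{m\in I_n(u)}
\ind{\langle Y_m,W\rangle\le t},
\qquad
\lambda_n(u,v)=\sqrt{\frac{N_n(u)N_n(v)}{N_n(u)+N_n(v)}},\\
D_n(u,v)=\lambda_n(u,v)\,\|\hat G_{n,u}-\hat G_{n,v}\|_\infty .
\end{gather*}
The test statistic at $s$ is $\Delta_n(s)=\max D_n(as,bs)$, where the maximum
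is over the symbols $a,b$ such that $as$ and $bs$ are observed. For a
threshold $c>0$, the procedure of \citet{DFGOV} is the following.

\begin{algo}\label{alg}
Start with $\T=\T_n$. As long as there is an untested string $s$ for which
$B_\T(s)$ is terminal, choose one and test it. If $\Delta_n(s)\le c$,
\emph{prune}: replace $\T$ by $(\T\setminus B_\T(s))\cup\{s\}$. Otherwise
leave $\T$ unchanged. The final value of $\T$ is the estimator $\hat\tau_n$.
\end{algo}

Their pseudocode takes the strings by decreasing length. The order will play
no role here. The statement of the theorem requires one more definition.

\begin{definition}
A probability measure $Q$ on $F$ satisfies the \emph{Carleman condition} if
the numbers $m_k=\int\|y\|^k\,Q(dy)$ are finite and
$\sum_{k\ge1}m_k^{-1/k}=\infty$.
\end{definition}

\begin{thm}\label{thm:main}
Let $(X_n,Y_n)$ be an identifiable process driven by a recurrent context tree
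model with tree $\tau$, whose response laws satisfy the Carleman condition.
Let $L\ge\ell(\tau)$ and $K=(L+4)(|A|+|A|^2+\dots+|A|^L)$. Then, for every
threshold $c>0$, the output of Algorithm \ref{alg} satisfies
\[
\limsup_{n\to\infty}\PP(\hat\tau_n\ne\tau)\le K/c .
\]
In particular, for any $\epsilon>0$ the threshold $c=2K/\epsilon$ gives
$\PP(\hat\tau_n\ne\tau)\le\epsilon$ for all large $n$.
\end{thm}

The last assertion is the conclusion of Theorem 4.1 of \citet{DFGOV}. We prove
the theorem in Appendix \ref{app:main}.

\section{Case study: the recurrence assumption}
\label{sec:case}

\subsection{The chains of the EEG experiment}

The stimuli of \citet{DFGOV} are obtained by repeating the period $211$, or
the period $2101$, and turning each $1$ into a $0$ independently with a fixed
probability in $(0,1)$. The corresponding trees are
\[
\{00,10,20,01,11,21,2\}\qquad\text{and}\qquad\{000,100,200,10,20,01,21,2\}.
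\]
In both cases each context has positive probability of appearing inside a
single period. The periods are independent and identically distributed, so
both chains are recurrent.

\subsection{Accessibility of the symbols is not enough}
\label{sec:counter}

Definition 4 of \citet{DFGOV} calls a model irreducible when every symbol can
be reached from every past by transitions of positive probability. This does
not force the contexts to appear. Take $A=\{0,1\}$, $\tau=\{00,10,1\}$ and
\[
p(1\mid 10)=1,\qquad p(1\mid 00)=p(1\mid 1)=\tfrac12,
\]
with $(X_0,X_1)$ uniform on $A^2$. As response laws take three distinct
translates of Wiener measure.

Both symbols can be reached from every past. The strings $00$ and $10$ have
positive probability at every time and give different predictions, so neither
can be shortened. The process is identifiable, and the response laws satisfy
the Carleman condition and have continuous projections in every nonzero
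direction.

However, the string $100$ is impossible. So if $X_0X_1\ne00$, the context $00$
is never observed and cannot belong to $\hat\tau_n$. Hence
$\PP(\hat\tau_n\ne\tau)\ge3/4$ for all $n$ and $c$. Irreducibility must
therefore be understood at the level of contexts, as in Remark \ref{rem:irr}.

\appendix
\section{Mathematical proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

We begin with two propositions. The first bounds the noise.

\begin{proposition}\label{prop:fluct}
If $Z_1,\dots,Z_N$ are independent real random variables with a common
distribution function $G$, then
\[
\E\sup_t\Big|\sum_{i=1}^N\big(\ind{Z_i\le t}-G(t)\big)\Big|\le4\sqrt N .
\]
\end{proposition}

\begin{proof}
Take an independent copy $(Z_i')$ of $(Z_i)$ and, independently of both,
independent fair signs $\sigma_i$. By Jensen's inequality, and because
exchanging $Z_i$ with $Z_i'$ preserves the joint law, the left side is at most
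\[
\E\sup_t\Big|\sum_i\sigma_i\big(\ind{Z_i\le t}-\ind{Z_i'\le t}\big)\Big|
\le2\,\E\sup_t\Big|\sum_i\sigma_i\ind{Z_i\le t}\Big|.
\]
Condition on the $Z_i$ and list them in nondecreasing order. The last sum is
then one of the positions $S_0,\dots,S_N$ of a simple random walk. By Doob's
inequality, $\E\max_j|S_j|\le(4\E S_N^2)^{1/2}=2\sqrt N$.
\end{proof}

The second proposition shows that the signal survives the projection. It uses
the following classical fact, proved in Appendix \ref{app:carleman}.

\begin{carleman}
Let $\mu$ and $\nu$ be probability measures on $\R$ with the same finite
moments $\mu_k$, $k\ge0$. If $\sum_{k\ge1}\mu_{2k}^{-1/(2k)}=\infty$, then
$\mu=\nu$.
\end{carleman}

\begin{proposition}\label{prop:sep}
If $P$ and $Q$ are distinct probability measures on $F$ satisfying the
Carleman condition, then $P_W\ne Q_W$ almost surely.
\end{proposition}

\begin{proof}
The characteristic functionals of $P$ and $Q$ are continuous and distinct, and
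the functions $g\in C^1([0,T])$ with $g(0)=0$ are dense in $F$. So $P_g\ne Q_g$
for one such $g$, which we rescale so that $\int_0^Tg'(t)^2dt=1$.

The moment of order $2k$ of $P_g$ is at most $\|g\|^{2k}m_{2k}$, where the
$m_k$ are those of $P$. Also $\sum_km_{2k}^{-1/(2k)}=\infty$, because
$m_k^{-1/k}$ is nonincreasing. By Carleman's criterion, some moment of $P_g$
differs from that of $Q_g$. In other words, for some $k\ge1$ the continuous
function
\[
\pi(h)=\int\langle y,h\rangle^k\,(P-Q)(dy),\qquad h\in F,
\]
satisfies $\pi(g)\ne0$. For every $h\in F$, the function $x\mapsto\pi(h+xg)$
is a real polynomial with leading term $\pi(g)x^k$, so it has finitely many
roots.

The variable $\xi=\int_0^Tg'\,dW$ is standard normal, and $\E[\xi W(t)]=g(t)$.
Hence the process $V=W-\xi g$ is uncorrelated with $\xi$. They are jointly
Gaussian, so they are independent. Conditioning on $V$, we get
$\pi(W)=\pi(V+\xi g)\ne0$ almost surely. Thus $P_W$ and $Q_W$ have different
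moments of order $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The noise.} Let $U$ be the set of strings of length at most $L$ that
have a suffix in $\tau$. For $u\in U$, let $G_u$ be the distribution function
of $Q^{c_\tau(u)}_W$. Set
\[
R_n=\sum_{u\in U\text{ observed}}\sqrt{N_n(u)}\,\|\hat G_{n,u}-G_u\|_\infty .
\]
Given $X_1^n$ and $W$, the indices $m\ge L$ in $I_n(u)$ are fixed, and the
corresponding variables $\langle Y_m,W\rangle$ are independent with
distribution function $G_u$. By Proposition \ref{prop:fluct}, they contribute
at most $4$ to the mean of the term indexed by $u$. The indices $m<L$
contribute at most $1$ each. Therefore $\E R_n\le(L+4)|U|\le K$.

Since $\lambda_n(u,v)^2\le\min\{N_n(u),N_n(v)\}$, the triangle inequality
gives, for all observed $u,v\in U$,
\begin{equation}\label{eq:compare}
\big|D_n(u,v)-\lambda_n(u,v)\|G_u-G_v\|_\infty\big|\le R_n .
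\end{equation}

\emph{The signal.} Let $\Omega_n$ be the event that all contexts are observed
and that
\[
\lambda_n(as,bs)\|G_{as}-G_{bs}\|_\infty>2c
\]
for any two distinct contexts $as$ and $bs$. Almost surely, these norms are
positive by identifiability and Proposition \ref{prop:sep}, and
$\lambda_n(as,bs)\to\infty$ by recurrence. Hence $\PP(\Omega_n)\to1$. By
Markov's inequality, $\PP(R_n>c)\le K/c$. It thus suffices to prove that
$\hat\tau_n=\tau$ on $\Omega_n\cap\{R_n\le c\}$, and we now work on this event.

\emph{The pruning.} Say that $\T$ \emph{refines} $\tau$ if it consists of
observed strings of $U$ and $c_\tau$ maps $\T$ onto $\tau$. As all contexts are
observed, $\tau$ is admissible, so $\T_n\subset U$. Each context $w$ is
comparable with some $v\in\T_n$, hence with $c_\tau(v)$, so $w=c_\tau(v)$.
Thus $\T_n$ refines $\tau$. Suppose that $s$ is tested while $\T$ refines
$\tau$.
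\begin{itemize}
\item If $s\in U$, then $G_{as}=G_{bs}$ for all $a,b$. By \eqref{eq:compare},
$\Delta_n(s)\le c$. The branch is pruned, and the new tree refines $\tau$.
\item If $s\notin U$, every $as\in B_\T(s)$ is itself a context. Conversely, a
context $w\succ s$ is a suffix of some $as\in B_\T(s)$, so it equals $as$.
Hence $B_\T(s)=B_\tau(s)$, and this set has at least two elements by property
2 of Definition \ref{def:tree}. By \eqref{eq:compare},
$\Delta_n(s)>2c-R_n\ge c$, and the branch is kept.
\end{itemize}
It follows that $\hat\tau_n$ refines $\tau$. If $\hat\tau_n\ne\tau$, take a
longest element of $\hat\tau_n\setminus\tau$. It has the form $as$ with
$s\in U$. The branch of $\hat\tau_n$ at $s$ contains no context, so it is
terminal by the choice of $as$. But then the algorithm would have tested $s$
and pruned this branch, a contradiction.
\end{proof}

\begin{remark}
Only strings of the form $as$ and $bs$ are ever compared. The same proof
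therefore applies if a new independent Brownian motion $W_s$ is drawn for each
test: define $\hat G_{n,as}$ and $G_{as}$ using $W_s$.
\end{remark}

\subsection{Proof of Carleman's criterion}
\label{app:carleman}

The criterion is due to \citet{Carleman} and is a textbook result. The
following version of the argument of \citet{Bang} is included only for
completeness.

\begin{proof}
If $\mu_2=0$, both measures are the point mass at $0$. Otherwise put
$M_k=\sqrt{\mu_{2k}}>0$. The ratios $r_k=M_{k-1}/M_k$ are nonincreasing, by
the Cauchy--Schwarz inequality. The arithmetic--geometric mean inequality for
the numbers $jr_j$, together with $k!\ge((k+1)/e)^k$, gives
\[
M_k^{-1/k}=(r_1\cdots r_k)^{1/k}\le\frac{e}{k(k+1)}\sum_{j=1}^kjr_j .
\]
Summing over $k$, we find $e\sum_jr_j\ge\sum_kM_k^{-1/k}=\infty$.

Let $f$ be half the difference of the characteristic functions of $\mu$ and
$\nu$. Then $f^{(k)}(0)=0$ and $|f^{(k)}|\le M_k$ for all $k\ge0$. Define
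\[
J_n=\{t\in\R:\ |f^{(k)}(t)|\le e^{k-n}M_k\text{ for all }k\ge0\},
\]
and note that the conditions with $k\ge n$ hold at every $t$. Let $n\ge1$,
$t\in J_n$, $|x|\le r_n/e$ and $k<n$. Since $M_{k+j}\le M_kr_n^{-j}$ when
$k+j\le n$, Taylor's formula with remainder of order $n-k$ yields
\[
|f^{(k)}(t+x)|\le\sum_{j=0}^{n-k}\frac{|x|^j}{j!}\,e^{k+j-n}M_{k+j}
\le e^{k-n}M_k\sum_{j\ge0}\frac1{j!}=e^{k-n+1}M_k .
\]
So $t+x\in J_{n-1}$. As $0\in J_N$ for every $N$, iterating this step shows
that $J_n$ contains every $t$ with $|t|\le(r_{n+1}+\dots+r_N)/e$. Letting
$N\to\infty$ gives $J_n=\R$. Thus $|f|\le e^{-n}$ for every $n$, so $f=0$ and
$\mu=\nu$.
\end{proof}

\end{document}
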